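# On Packing Small Vectors in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vector bin packing in a fixed number $d$ of dimensions when no coordinate of any vector exceeds a $1/B$ fraction of the bin capacity, for a fixed integer $B$. Chekuri and Khanna gave an $O(\ln d)$-approximation for $B=1$, and showed that the parameter $B$ governs the approximability of packing integer programs. We determine how far their bin packing guarantee can be improved as $B$ grows. For all fixed $d\ge2$, $B\ge1$ and $\epsilon>0$ we give a polynomial time algorithm with asymptotic ratio $1+(1+\ln d)/B+\epsilon$. Our main result is that, unless P = NP, for every sufficiently large $d$ and every $B$, no polynomial time algorithm has asymptotic ratio $1+(\ln d-C\ln\ln d)/B$. Here $C$ is an absolute constant, and $B$ may be arbitrarily large compared with $d$. We also show that a ratio of $1+\Omega(1/B)$ is NP-hard to achieve in two dimensions. Thus, if P $\ne$ NP, the approximation threshold is $1+\Theta((\ln d)/B)$ for all $d\ge2$ and $B\ge1$, and the hidden constant tends to 1 as $d$ grows.

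**Keywords:** Vector bin packing, small items, width, approximation algorithms, hardness of approximation, set cover.

## 1 Introduction

In vector bin packing, tasks with demands for $d$ resources must be placed on as few identical machines as possible. In typical applications $d$ is a constant and one machine holds many tasks. The effect of the first feature is fairly well understood. Chekuri and Khanna [7] obtained an $O(\ln d)$-approximation for fixed $d$, and Sandeep [22] proved this optimal up to a constant factor unless P = NP. That lower bound does not say what happens when all tasks are small.

Smallness is measured by the *width* $B$, the ratio of the capacity to the largest demand. For packing integer programs with $d$ part of the input, Chekuri and Khanna showed how approximability depends on a fixed width, and they asked about widths that grow with $d$. For fixed $d$ those programs have a PTAS [13] whatever the width. Vector bin packing does not even have an asymptotic PTAS [25, 20], so for this problem the role of the width is already a question in fixed dimension. We answer it for all widths at once: if P $\neq$ NP, the best asymptotic ratio is $1+(1\pm o(1))(\ln d)/B$, where the $o(1)$ term tends to zero as $d$ grows, uniformly in $B$.

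### 1.1 Problem Definitions

We write $[k]=\{1,\dots,k\}$, and $\mathbf 1$ for the all-ones vector.

**Definition 1.1 (Vector Bin Packing of width $B$)** *Let $d$ and $B$ be positive integers. An instance of $\mathrm{VBP}(d,B)$ consists of $n$ rational vectors from $[0,1/B]^d$, written in binary. A set of vectors fits in a bin if its sum is at most $\mathbf 1$. The goal is to partition the vectors into the minimum number, OPT, of sets that fit.*

Both $d$ and $B$ are constants, and the degree of a polynomial running time may depend on them.

**Definition 1.2 (Threshold)** *An algorithm has asymptotic ratio $\rho$ if it uses at most $\rho\cdot\mathrm{OPT}+o(\mathrm{OPT})$ bins. The threshold $\rho(d,B)$ is the infimum of the asymptotic ratios of polynomial time algorithms for $\mathrm{VBP}(d,B)$.*

### 1.2 Related Work and Our Results

All ratios below are asymptotic, and all hardness results assume P $\ne$ NP.

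**Algorithms:** For $B=1$, Bansal, Caprara and Sviridenko [5] sharpened the bound of [7] to $1+\ln d+\epsilon$; see [6, 17] for work on the additive constant. For general $B$, the linear program of [7] leaves at most $d\cdot\mathrm{OPT}$ vectors unassigned, which gives ratio $1+d/B$. When $B\ge\ln d$, random assignment gives $1+O(\sqrt{\ln(dB)/B})$. Small vectors have also been studied online [3, 2] and for tasks with durations [4]. We obtain ratio $1+(1+\ln d)/B+\epsilon$ (Theorem 1).

**Hardness in many dimensions:** Sandeep [22] proved $\rho(d,1)=\Omega(\ln d)$. We know of no earlier lower bound in fixed dimension that applies to every width. We prove that for all large $d$ and all $B$,
$$\rho(d,B)\ \ge\ 1+\frac{\ln d-O(\ln\ln d)}{B}$$
(Theorem 2). In particular, for fixed $\epsilon>0$, the width needed for ratio $1+\epsilon$ is $(1+o(1))(\ln d)/\epsilon$. For small $B$ the reduction uses exponentially small coordinates. With $B+1$ in place of $B$, the bound holds for polynomially bounded numbers as well.

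Two obstacles separate large widths from width 1. First, if each vector of a hard instance is cut into many equal pieces, then convex combinations of bins become feasible, and the packing problem approaches its linear relaxation. Second, a reduction enforces its constraints through tight coordinates, and removing one vector from every bin can relax them at a relative cost of only $1/B$. Our reduction makes a bin either agree with one set of a set cover instance or give up roughly a $1-d^{-1/B}$ fraction of its vectors.

**Hardness in two dimensions:** Woeginger [25], with a correction by Ray [20], ruled out an asymptotic PTAS for $d=2$. Ray also proved hardness $1+\Omega(\delta^2)$ when each vector has at most one coordinate above $\delta$. We prove hardness $1+\Omega(\delta)$ even when both coordinates are at most $\delta=1/B$ (Theorem 3). For such instances this is optimal up to the constant.

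| Case | Earlier bounds | This paper |
|---|---|---|
| Upper bound, fixed $d\ge2$ | $1+\ln d+\epsilon$ [5]; $1+d/B$ (from [7]) | $1+(1+\ln d)/B+\epsilon$ |
| Lower bound, large fixed $d$ | $\Omega(\ln d)$ for $B=1$ [22] | $1+(\ln d-O(\ln\ln d))/B$ |
| Lower bound, $d=2$ | $1+\Omega(1/B^2)$ if one coordinate may be large [20] | $1+\Omega(1/B)$ |

Table 1: Asymptotic ratios for width $B$. The lower bounds assume P $\ne$ NP.

### 1.3 Organization

Section 2 gives the algorithm. Section 3 proves the two lower bounds, and Section 4 lists some remaining questions.

## 2 An Algorithm for Small Vectors

In this section we scale the vectors to lie in $[0,1]^d$, so that bins have capacity $B$. We discard zero vectors and call the remaining set $I$. Constants in $O(\cdot)$ may depend on $d$, $B$ and $\epsilon$.

**Theorem 1** *For fixed integers $d\ge2$ and $B\ge1$ and fixed $\epsilon>0$, there is a deterministic polynomial time algorithm for $\mathrm{VBP}(d,B)$ that uses at most $\left(1+\frac{1+\ln d}{B}+\epsilon\right)\mathrm{OPT}+O(1)$ bins.*

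We use the Round and Approx framework of [5], and, as in [6], we round the remaining vectors to constantly many types. The width enters through Lemma 2.2: after random thinning, a slightly overfull coordinate stays overfull with probability exponentially small in $B$.

Assume $\epsilon<1$ and set
$$\lambda=\frac{\ln d}{B},\qquad u=e^{-\lambda},\qquad \gamma=\frac{\epsilon(1-u)}{20d^2B}.$$
Choose $\eta\le\gamma/(dB)$, let $\kappa=(1+1/\eta)^d$, and choose $\delta\le\epsilon/\kappa$. We take $1/\eta$ and $1/\delta$ to be integers.

**Rounding:** Each vector $p$ receives a *type* $\theta\in[0,1]^d$ and a *mass* $\omega$.

- If $\|p\|_\infty>\delta$, then $p$ is *large*. Its mass is 1, and its type is $p$ with the coordinates rounded up to multiples of $\eta\delta$.
- Otherwise $p$ is *tiny*. Its mass is $\|p\|_\infty$, and its type is $p/\|p\|_\infty$ with the coordinates rounded up to multiples of $\eta$.

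Large and tiny types are regarded as distinct. There are $O(1)$ types, of which at most $\kappa$ are tiny. The rounded vector $\hat p=\omega\theta$ satisfies $\|\hat p\|_\infty\le1$ and $p\le\hat p\le p+\eta\|p\|_\infty\mathbf 1$. The norms of the vectors in a bin add up to at most $dB$, so rounding raises each load to at most $B+\gamma$.

For $S\subseteq I$, let $a(S)$ be the vector that lists the total mass of each type in $S$. A *profile* is a nonnegative vector $z$ indexed by types, integral on large types, with $\sum_\theta z_\theta\theta\le B\mathbf 1$. Let $\Phi(a)$ be the least total weight of a nonnegative combination of profiles that dominates $a$.

The function $\Phi$ is monotone, subadditive and positively homogeneous, hence convex. Unit vectors are profiles, so $\Phi(a)\le\|a\|_1$. The profiles form a fixed finite union of polytopes. Restricting to their vertices expresses $\Phi(a)$ as a linear program of constant size.

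**Lemma 2.1** *Any $S\subseteq I$ can be packed in polynomial time into $(1+\epsilon)\Phi(a(S))+O(1)$ bins.*

**Proof.** Solve the linear program and round its weights up. This gives $M\le\Phi(a(S))+O(1)$ bins, each with a profile. Put the large vectors into the slots reserved for their types. For each tiny type, visit the bins in turn, adding vectors until the quota of the bin is reached or none remain. This places every vector.

Now remove the last vector of each tiny type from each bin. All quotas are then respected, so the bins are feasible. At most $\kappa M$ vectors were removed, and any $1/\delta$ of them fit together. They need at most $\epsilon M+1$ further bins. □

**Lemma 2.2** $\Phi(u\cdot a(I))\le(1+1/B+\epsilon)\,\mathrm{OPT}$.

**Proof.** Let $Y$ be a bin of an optimal packing. Form $Y'$ by keeping each of its vectors independently with probability $u$. By subadditivity and convexity it suffices to show that $\mathbf E[\Phi(a(Y'))]\le1+1/B+\epsilon$. All loads below refer to rounded vectors.

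Consider a coordinate in which $Y$ has load above $B$. Call a vector *heavy* if its entry there is at least $\gamma$, and *light* otherwise. The set $Y'$ overflows in this coordinate only if the discarded load is less than $\gamma$.

Suppose $Y$ has at least $B$ heavy vectors. An overflow requires all of them to be kept, which has probability at most $u^B=1/d$. We repair such an overflow by removing one heavy vector $p$. Since $B\cdot a(\{p\})$ is a profile, this costs $\Phi(a(\{p\}))\le1/B$. Over all coordinates, the expected cost of repairs is at most $1/B$.

Suppose instead that $Y$ has at most $B-1$ heavy vectors. Then the light vectors have total load above 1. The discarded light load has mean $\nu\ge1-u\ge2\gamma$ and variance at most $\gamma\nu$. By Chebyshev's inequality, an overflow has probability at most $4\gamma/(1-u)$. So an overflow of this second kind occurs in some coordinate with probability at most $\epsilon/(5dB)$. In that event we use the bound $\Phi(a(Y'))\le5dB$. It holds because the rounded norms add up to at most $2dB$, so Next Fit splits $Y'$ into at most $4dB+1$ groups of total norm at most 1.

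Outside that event, the repaired set gives a single profile. Adding the three contributions proves the lemma. □

**Proof of Theorem 1.** The configuration LP puts nonnegative weights on the subsets of $I$ that fit in a bin, so that every vector is covered with weight at least 1, and minimizes the total weight. For fixed $d$, a feasible solution of weight $m\le(1+\epsilon)\mathrm{OPT}$ can be found in polynomial time [5].

Draw $N=\lceil\lambda m\rceil$ sets independently, with probabilities proportional to their weights, and use them as bins. Let $S$ be the set of uncovered vectors. Each vector lies in $S$ with probability at most $(1-1/m)^N\le u$, so $\mathbf E[a(S)]\le u\cdot a(I)$.

Changing one draw changes each entry of $a(S)$ by at most $dB/\delta$. By the Efron–Stein inequality, $\|a(S)-\mathbf E[a(S)]\|_2^2$ has expectation $O(m)$. Its conditional expectations are computable in polynomial time, since they involve only the probabilities that one or two given vectors remain uncovered. We can therefore fix the draws one at a time so that this quantity is $O(m)$. Then
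$$\Phi(a(S))\le\Phi(u\cdot a(I))+O(\sqrt m).$$
Pack $S$ by Lemma 2.1. By Lemma 2.2 the total number of bins is at most
$$(1+\epsilon)(\lambda+1+1/B+\epsilon)\,\mathrm{OPT}+O(\sqrt{\mathrm{OPT}}).$$
The last term is at most $\epsilon\,\mathrm{OPT}+O(1)$, and the theorem follows by rescaling $\epsilon$. □

## 3 Inapproximability Results

**Theorem 2** *There are absolute constants $C$ and $d_0$ such that, unless P = NP, the following hold for all fixed integers $d\ge d_0$ and $B\ge1$.*

*(a) No polynomial time algorithm for $\mathrm{VBP}(d,B)$ has asymptotic ratio $1+\frac{\ln d-C\ln\ln d}{B}$.*

*(b) No polynomial time algorithm has asymptotic ratio $1+\frac{\ln d-C\ln\ln d}{B+1}$, even on instances whose coordinates have a common denominator bounded by a polynomial in $n$.*

Like Sandeep [22], we reduce from set cover with small sets and small intersections. Section 3.1 builds the covering instances and Section 3.2 collects three combinatorial lemmas. Sections 3.3 and 3.4 prove Theorem 2, and Section 3.5 treats $d=2$.

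### 3.1 A Hard Covering Problem

**Definition 3.1** *A $(k,\Delta)$-system is a hypergraph whose vertices are divided into color classes $V_1,\dots,V_k$ of a common size $m$. Every edge has exactly one vertex of each color, every vertex lies in at most $\Delta$ edges, and two distinct edges share at most 6 vertices. Two vertices are adjacent if some edge contains both.*

**Lemma 3.1** *There is an absolute integer constant $C_0\ge1$ with the following property. Fix integers $h\ge10$, $\Delta=h^{C_0}$ and $k\ge\Delta$. Given a $(k,\Delta)$-system, it is NP-hard to distinguish between these cases:*

- *Yes: some $m$ edges partition the vertices.*
- *No: for every $t\in[0,h]$, any family of at most $tm$ edges leaves uncovered at least a $(1-3/h)e^{-t}-\Delta/k$ fraction of the vertices.*

The proof adapts Feige's reduction for maximum coverage [12]. We sample the ground set to keep the sets small, in the spirit of Trevisan [24]. We make the intersections small by a random lift, an idea used for coverage problems in [9]. Hardness of set cover with small intersections goes back to [18]. We give a full proof because we need an exact color structure and explicit error terms.

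**Label cover:** An instance consists of a bipartite graph on $U\cup W$, an alphabet $\Sigma$ of size $R$, and a map $\phi:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ satisfies the edge $(u,w)$ if $\phi(\sigma(u))=\sigma(w)$. The value of the instance is the largest fraction of edges satisfied by a labeling. We use the following consequence of the PCP theorem and parallel repetition [1, 21]; see [22, Theorem 2.7].

**Proposition 1** *For every fixed $\delta\in(0,1/2]$ it is NP-hard to distinguish value 1 from value at most $\delta$, on biregular instances whose degrees and alphabet size are $\delta^{-O(1)}$.*

Replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph. This preserves the value, as one sees by choosing a random copy of each vertex. The new graph is $Q$-regular with $Q=\delta^{-O(1)}$, so it is a union of perfect matchings $M_1,\dots,M_Q:U\to W$. Write $\phi_{u,j}$ for the map on the edge $(u,M_j(u))$.

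We also need a tail bound. Let $Y$ be a sum of independent, or negatively associated, random variables in $[0,1]$, with mean $\nu$. The Chernoff bound $\Pr[Y<\nu-x]\le e^{-x^2/(2\nu)}$ holds in both cases [11]. Taking $x=\nu/h+\tau$ with $\tau>0$ gives
$$\Pr[Y<(1-1/h)\nu-\tau]\le e^{-2\tau/h}.\tag{1}$$

**The gadget:** Set
$$\delta=h^{-24},\qquad D=h^3,\qquad L=k^2,\qquad J=QDR,\qquad \eta=hJ/k.$$
Choose $C_0$ so that $\Delta=h^{C_0}\ge2hJ$. The gadget specifies, for each color $c\in[k]$:

- maps $j_c:\mathbb Z_D\to[Q]$ and $x_c:\Sigma\to\mathbb Z_D$;
- a permutation $\pi_{c,i,a}$ of $[L]$ for each $i\in\mathbb Z_D$ and $a\in\Sigma$.

A *pattern* is a set $P\subseteq[Q]\times\mathbb Z_D\times\Sigma$. Let $f_c(P)$ be the fraction of elements of $\mathbb Z_D$ that are not of the form $i+x_c(a)$ with $(j_c(i),i,a)\in P$. Let $f(P)$ be the expectation of this fraction when the two maps are uniformly random.

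A *view* consists of maps $\psi_1,\dots,\psi_Q:\Sigma\to\Sigma$ and a set $F_{j,i,a}\subseteq[L]$ for each of the $J$ triples $(j,i,a)$. A view defines the patterns
$$P_{c,\ell}=\{(j,i,\psi_j(a)):\ \ell\in\pi_{c,i,a}(F_{j,i,a})\}\qquad(c\in[k],\ \ell\in[L]).$$
It also defines a random pattern $\mathbf P$: select each triple $(j,i,a)$ independently with probability $|F_{j,i,a}|/L$, and include $(j,i,\psi_j(a))$ for each selected triple.

**Lemma 3.2** *There is a gadget with the following two properties.*

*(i) For every view, $\frac1{kL}\sum_{c,\ell}f_c(P_{c,\ell})\ge(1-1/h)^2\,\mathbf E[f(\mathbf P)]-2\eta$.*

*(ii) For $(i,a)\ne(i',a')$ and any $\ell,\ell'$, at most 6 colors $c$ satisfy $\pi_{c,i,a}(\ell)=\pi_{c,i',a'}(\ell')$.*

**Proof.** First choose all maps $j_c,x_c$ independently at random. By (1), a given pattern violates
$$\frac1k\sum_cf_c(P)\ge(1-1/h)f(P)-\eta\tag{2}$$
with probability at most $e^{-2J}$. There are $2^J$ patterns, so we can fix the maps so that (2) always holds.

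Next choose all permutations independently at random, and fix a view. The variable $f_c(P_{c,\ell})$ is a nonincreasing function of the indicators of the events $\ell\in\pi_{c,i,a}(F_{j_c(i),i,a})$. For fixed $(c,\ell)$ these events are independent, so the mean of the variable is $\mathbf E[f_c(\mathbf P)]$.

For fixed $(c,i,a)$, as $\ell$ varies, the indicators describe a uniformly random subset of a given size, and so they are negatively associated. Negative association is preserved by taking independent unions, and by taking nonincreasing functions of disjoint groups of variables [16]. Hence the $kL$ variables $f_c(P_{c,\ell})$ are negatively associated. By (1),
$$\frac1{kL}\sum_{c,\ell}f_c(P_{c,\ell})\ge(1-1/h)\,\mathbf E\Big[\frac1k\sum_cf_c(\mathbf P)\Big]-\eta$$
except with probability $e^{-2JL}$. There are at most $R^{QR}2^{JL}\le(2e)^{JL}$ views. Together with (2), this shows that (i) fails with probability at most $(2/e)^{JL}<1/2$.

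In (ii) there are at most $(DRL)^2\le k^6$ choices of indices. Each has seven coincidences with probability at most $(k/L)^7=k^{-7}$. Thus (ii) also fails with probability less than $1/2$. □

**Proof of Lemma 3.1.** The gadget has constant size and can be found by exhaustive search. Let each $V_c$ be a copy of $W\times\mathbb Z_D\times[L]$, so that $m=|W|DL$. There is one edge for each $(u,i,a,\ell)\in U\times\mathbb Z_D\times\Sigma\times[L]$. Its vertex of color $c$ is
$$\big(M_j(u),\ \ i+x_c(\phi_{u,j}(a)),\ \ \pi_{c,i,a}(\ell)\big),\qquad\text{where } j=j_c(i).$$
An edge is determined by $(i,a)$ and any one of its vertices. Hence the degrees are at most $DR\le\Delta$, and distinct edges with the same $(i,a)$ are disjoint. Other pairs of edges share at most 6 vertices by Lemma 3.2(ii). So we have a $(k,\Delta)$-system.

Suppose $\sigma$ satisfies the label cover instance, and take the $m$ edges $(u,i,\sigma(u),\ell)$. A vertex $(w,z,\ell')$ of color $c$ is covered by one of them, with $i=z-x_c(\sigma(w))$ and $u=M_{j_c(i)}^{-1}(w)$. These $m$ edges cover all $km$ vertices, so they partition them.

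Now suppose the value is at most $\delta$. It suffices to consider a family of exactly $tm$ edges with $t\le h$. Let $F(u,i,a)$ be the set of $\ell$ for which $(u,i,a,\ell)$ is in the family. Each $w\in W$ determines a view: put $u_j=M_j^{-1}(w)$, $\psi_j=\phi_{u_j,j}$ and $F_{j,i,a}=F(u_j,i,a)$. In this view, $f_c(P_{c,\ell})$ is the fraction of $z$ for which $(w,z,\ell)\in V_c$ is uncovered. By Lemma 3.2(i), the uncovered fraction of all vertices is at least $(1-1/h)^2\xi-\Delta/k$, where $\xi$ is the average of $\mathbf E[f(\mathbf P)]$ over $w$. It remains to prove that $\xi\ge(1-1/h)e^{-t}$.

A *list for* $(u,i)$ is a random subset of $\Sigma$ that contains each $a$ independently with probability $|F(u,i,a)|/L$. Choose $w$ uniformly. Independently for each $i\in\mathbb Z_D$, choose a random neighbor $u$ of $w$ and a list $S_i$ for $(u,i)$. Let $S_i'$ be the image of $S_i$ under the map on the edge $(u,w)$. Then $\xi$ is the probability, over this experiment and uniformly random $x:\Sigma\to\mathbb Z_D$ and $z\in\mathbb Z_D$, that $x(a)\ne z-i$ for all $i$ and all $a\in S_i'$. By regularity, $\mathbf E[\sum_i|S_i|]=tD$.

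Let $K=2h^7$. By Markov's inequality, some list has more than $K$ elements with probability at most $tD/K\le1/(2D)$.

Fix $i\ne i'$. Label each $u$ by a random element of a list for $(u,i)$. Label each $w$ by the image of a random element of a list for $(u',i')$, where $u'$ is a random neighbor of $w$. Use arbitrary labels for empty lists. This labeling satisfies at most a $\delta$ fraction of the edges, so
$$\Pr\big[\,|S_i|\le K,\ |S_{i'}|\le K,\ S_i'\cap S_{i'}'\ne\emptyset\,\big]\le K^2\delta.$$
The sets $S'_i$ are therefore pairwise disjoint with probability at least $1-1/(2D)-D^2K^2\delta/2\ge1-1/D$.

Given disjoint sets, the event defining $\xi$ has probability $(1-1/D)^{\sum_i|S_i'|}$. Conditioned on disjointness, this exponent has mean at most $tD/(1-1/D)$. Jensen's inequality now gives
$$\xi\ \ge\ (1-1/D)\,(1-1/D)^{tD/(1-1/D)}\ \ge\ (1-1/D)\,e^{-t-3t/D}\ \ge\ (1-1/h)\,e^{-t}.\qquad\square$$

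### 3.2 Three Combinatorial Lemmas

The first lemma reduces membership in an edge to pairwise tests. It is a standard argument for set systems with small intersections (compare [10]).

**Lemma 3.3** *In a $(k,\Delta)$-system, any set $S$ of at least $9\Delta^2$ pairwise adjacent vertices is contained in an edge.*

**Proof.** The edges through any one vertex of $S$ cover $S$. So one of them, $e$, contains at least $9\Delta$ vertices of $S$. A vertex outside $e$ is adjacent to at most $6\Delta$ vertices of $e$, and hence is not in $S$. □

The second lemma tests adjacency by a few comparisons. It uses scrambling orders, as in the dimension theory of posets [23, 14]. Given a linear order on $V_c$, let $\mathrm{rank}(v)\in[m]$ be the position of $v\in V_c$. For $w\notin V_c$, let $\mathrm{first}(w)$ be the least rank of a neighbor of $w$ in $V_c$, or $m+1$ if there is none. If $v$ and $w$ are adjacent, then $\mathrm{first}(w)\le\mathrm{rank}(v)$ in every order.

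**Lemma 3.4** *For each color $c$ one can compute in polynomial time a set $\mathcal O_c$ of $O(\Delta^2\ln(k\Delta))$ orders on $V_c$ such that, whenever $v\in V_c$ and $w\notin V_c$ are not adjacent, some order has $\mathrm{first}(w)>\mathrm{rank}(v)$.*

**Proof.** Greedily give each vertex of $V_c$ one of $\chi=k\Delta^2+1$ *shades*, so that vertices with a common neighbor get different shades. A random permutation of the shades puts a given shade before $\Delta$ given others with probability $1/(\Delta+1)$. There are at most $\chi^{\Delta+1}$ such requirements, so a fixed family of $O(\Delta^2\ln\chi)$ permutations meets them all.

For each permutation, take two orders on $V_c$ that sort by shade and break ties in opposite ways. The vertex $w$ has at most $\Delta$ neighbors in $V_c$, and at most one of them has the shade of $v$. Some permutation puts the shade of $v$ before the shades of the others. One of its two orders puts $v$ before all the neighbors of $w$. □

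The third lemma is the source of the term $(\ln d)/B$. It strengthens the random construction of Turán systems. The averaging over partitions is the one used for the divisible case of the Manickam–Miklós–Singhi conjecture [19]. We write $y(A)=\sum_{c\in A}y_c$.

**Lemma 3.5** *Let $s$ divide $r$, and let $k\ge r\ge2s^2$. There is a family $\mathcal Z$ of $O\big((r^4+r^3\ln k)(k/r)^s\big)$ subsets of $[k]$, each of size $s$, such that the following hold for every $T\subseteq[k]$ of size $r$.*

*(i) For every nonzero $y\in\mathbb R^T$ with $y(T)\ge0$, some $A\in\mathcal Z$ has $A\subseteq T$ and $y(A)>0$.*

*(ii) If $s\ge2$, then for all $c,c'\in T$, some $A\in\mathcal Z$ has $\{c,c'\}\subseteq A\subseteq T$.*

**Proof.** A random $s$-subset $A$ of $[k]$ lies in $T$ with probability at least $((r-s)/k)^s\ge\frac12(r/k)^s$. Condition on this event. A requirement of kind (ii) is then met with probability at least $1/r^2$.

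Consider a requirement of kind (i). If $y$ is constant, every $A$ meets it. Otherwise pick $c,c'$ with $y_c\ne y_{c'}$, and take a random ordered partition of $T$ into blocks of size $s$. It separates $c$ from $c'$ with probability at least $1/2$. If a separating partition has no block of positive sum, then all its blocks have sum zero, and exchanging $c$ and $c'$ creates a positive block. This exchange is an involution, so a positive block exists with probability at least $1/4$. Each block is a uniformly random $s$-subset of $T$, and hence $\Pr[y(A)>0]\ge s/(4r)$.

A requirement of kind (i) depends only on which $s$-subsets have positive sum. Homogeneous halfspaces in $\mathbb R^T$ have VC dimension $r$, so by the Sauer–Shelah lemma there are at most $(2^r+1)^r$ distinct requirements of this kind for each $T$. In total there are at most $k^r2^{3r^2}$ requirements, and a random set meets each with probability at least $(r/k)^s/(8r^2)$. By the union bound, $\lceil8r^2(k/r)^s(r\ln k+3r^2)\rceil$ independent random sets meet them all with positive probability. □

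### 3.3 From Covering to Packing

Fix positive integers $s,\mu,r$ such that $s$ divides $r$ and $k\ge r\ge\max(2s^2,9\Delta^2)$. Let $\mathcal Z$ be the family of Lemma 3.5.

Given a $(k,\Delta)$-system, create $\mu$ items $(v,1),\dots,(v,\mu)$ for each vertex $v$. We say that these items lie *over* $v$, and they inherit its color. For an edge $e$, let $X_e=e\times[\mu]$. Bins have capacity $b=s\mu$ in every coordinate; dividing all entries by $b$ restores unit capacity.

**Counting coordinates:** For each $A\in\mathcal Z$ there is a coordinate in which items with color in $A$ have entry 1 and all other items have entry 0.

The remaining coordinates come from one of two constructions. The first works for every $\mu$. The second gains one unit of width, which matters when $B$ is small.

**Construction I ($s\ge2$):** A *test on* $A$ is a function $g$ from the items to $[-1,1]$ that vanishes on colors outside $A$ and whose sum $g(X_e)$ is at most 0 for every edge $e$. Each test gives a coordinate. In it, an item with color in $A$ has entry $1+g/b$, and all other items have entry 0.

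Number the vertices of each color from 1 to $m$, and let $\iota(v)$ be the number of $v$ divided by $m+1$. For each $A\in\mathcal Z$ we use the tests below. Unspecified values are zero, and $[i=1]$ is the indicator of $i=1$.

1. For $c\in A$ and $j\in\{0,1,2\}$, the two tests
$$g(v,i)=\pm\,\iota(v)^j\,\big([i=1]-1/\mu\big)\qquad(v\in V_c).$$
2. For each ordered pair of distinct $c,c'\in A$ and each order in $\mathcal O_c$, the test
$$g(v,i)=-\frac{\mathrm{rank}(v)}{m+1}\quad(v\in V_c),\qquad g(w,i)=\frac{\mathrm{first}(w)}{m+1}\quad(w\in V_{c'}).$$

Tests of the first kind sum to zero on each $X_e$. Those of the second kind have nonpositive sum because the vertices of $e$ are adjacent.

After division by $b$, all entries are nonnegative and at most $(1+1/b)/b\le1/(b-1)$. They have common denominator $b^2\mu(m+1)^2$. So this construction has width $b-1$ and polynomially bounded numbers.

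**Construction II ($\mu=1$):** Here we identify items with vertices. For each $A\in\mathcal Z$, each $c\in A$ and each order in $\mathcal O_c$, there is a coordinate with these entries:

- $1-(2k)^{\mathrm{rank}(v)-m-1}$ for $v\in V_c$;
- $1$ for vertices with color in $A\setminus\{c\}$;
- $\frac1k(2k)^{\mathrm{first}(w)-m-1}$ for vertices $w$ with color outside $A$.

All entries lie in $[0,1]$, so the width is $b$. Pairing nearly full entries with tiny ones is also the idea behind the $d^{1-\epsilon}$ hardness for unbounded $d$ (see [8]).

**Lemma 3.6** *In both constructions, every set $X_e$ fits in a bin.*

**Proof.** Each counting coordinate has load exactly $b$. The coordinate of a test $g$ has load $b+g(X_e)/b\le b$. In Construction II, let $v$ be the vertex of $e$ of color $c$, and let $\alpha=(2k)^{\mathrm{rank}(v)-m-1}$. The colors in $A$ contribute $b-\alpha$. Every other vertex of $e$ is adjacent to $v$ and contributes at most $\alpha/k$. □

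Call a bin *crowded* if it holds at least $k\mu-(k-r)$ items.

**Lemma 3.7** *In both constructions, if $X$ is a feasible crowded bin, then $|X|\le k\mu$, and some edge $e$ satisfies $|X\setminus X_e|\le(k-r)(\mu-1)$.*

**Proof.** Let $y_c$ be the number of items of color $c$ in $X$, minus $\mu$. Then $y$ is integral and $y([k])\ge-(k-r)$. Let $T$ consist of $r$ colors with the largest values of $y$.

We claim that $y(T)\ge0$. This is clear if $y$ is nonnegative on $T$. Otherwise $y_c\le-1$ for all $k-r$ colors outside $T$, and the claim again follows.

If $y$ were not identically zero on $T$, Lemma 3.5(i) would give an overfull counting coordinate. Hence $y=0$ on $T$ and $y\le0$ everywhere. In particular $|X|\le k\mu$. Call a color *full* if $y_c=0$. There are at least $r$ full colors.

We show that the items of $X$ of each full color $c$ lie over a single vertex $v_c$, and that these vertices are pairwise adjacent. Fix distinct full colors $c,c'$, and a set $T'$ of $r$ full colors that contains both.

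*Construction I.* Lemma 3.5(ii) gives $A\in\mathcal Z$ with $\{c,c'\}\subseteq A\subseteq T'$. The bin has exactly $b$ items with colors in $A$, so $g(X)\le0$ for each of our tests on $A$.

The tests of the first kind with $j=0$ show that $X$ has exactly one item $(v_c,1)$ of color $c$ with second index 1. Those with $j=1,2$ show that, over the $\mu$ items of color $c$ in $X$, the function $\iota$ has mean $\iota(v_c)$ and second moment $\iota(v_c)^2$. Its variance is zero, so all these items lie over $v_c$. The same holds for $c'$.

The tests of the second kind now give $\mathrm{first}(v_{c'})\le\mathrm{rank}(v_c)$ for every order in $\mathcal O_c$. By Lemma 3.4 the two vertices are adjacent.

*Construction II.* Each full color has a single item. Apply Lemma 3.5(i) to $T'$ and the vector that is $1$ at $c$, $-1$ at $c'$, and zero elsewhere. This gives $A\in\mathcal Z$ with $c\in A\subseteq T'$ and $c'\notin A$.

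If $v_c$ and $v_{c'}$ are not adjacent, choose an order with $\mathrm{first}(v_{c'})>\mathrm{rank}(v_c)$, and put $\alpha=(2k)^{\mathrm{rank}(v_c)-m-1}$. In the corresponding coordinate the colors in $A$ contribute $b-\alpha$, while $v_{c'}$ contributes at least $2\alpha$. This contradicts feasibility.

In both cases, Lemma 3.3 gives an edge $e$ that contains all the vertices $v_c$. At most $k-r$ colors are not full, and each of them has at most $\mu-1$ items in $X$. □

### 3.4 The Gap

Let $d$ be sufficiently large, and put $q=\lceil\ln d\rceil$, $h=q^4$ and $\Delta=h^{C_0}$. We choose the construction as follows.

| Case | Construction | $s$ | $\mu$ | $b=s\mu$ |
|---|---|---|---|---|
| $B\le q^5$, part (a) | II | $B$ | $1$ | $B$ |
| $B\le q^5$, part (b) | I | $B+1$ | $1$ | $B+1$ |
| $B>q^5$, both parts | I | $q^4$ | $\lceil(B+1)/q^4\rceil$ | between $B+1$ and $(1+1/q)B$ |

In each case the normalized entries are at most $1/B$. Set $r=9s^2\Delta^2$, so that $s$, $r$ and $\Delta$ are all $q^{O(1)}$.

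By Lemmas 3.4 and 3.5, for every $k$ with $r\le k\le rd$, the number of coordinates is at most $q^{C_1}(k/r)^s$ for an absolute constant $C_1$. This bound does not involve $\mu$, which is why $B$ can be arbitrarily large. Define
$$\Lambda=\ln d-C_1\ln q,\qquad k=\lfloor re^{\Lambda/s}\rfloor.$$
Then $r\le k\le rd$, and since $r\ge 2s$,
$$\Lambda-1\le s\ln(k/r)\le\Lambda.\tag{3}$$
The construction thus has at most $d$ coordinates, and we pad it with zeros.

Define $\lambda$ by
$$e^{-\lambda}=1-\frac{k-r}{k\mu},$$
so that a bin which is not crowded holds fewer than $e^{-\lambda}k\mu$ items. If $\mu=1$, then $\lambda=\ln(k/r)\le q$. If $\mu>1$, then $\lambda\le\ln(k/r)\le q^{-3}$, and also $\lambda\ge(1-r/k)/\mu\ge(1-1/q)\ln(k/r)/\mu$. In both cases (3) gives
$$\lambda\ge(1-1/q)(\Lambda-1)/b.\tag{4}$$

**Lemma 3.8** *In the No case of Lemma 3.1, every packing uses at least $(1+(1-1/q)\lambda)\,m$ bins.*

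**Proof.** Suppose the packing has $tm$ crowded bins and $t'm$ other bins. We may assume that $t\le1+\lambda$, and so $t\le h$. Let $\beta$ be the fraction of the $mk\mu$ items that are not in crowded bins. Then $t'\ge e^\lambda\beta$.

Lemma 3.7 gives $\beta\ge1-t$. It also assigns an edge to each crowded bin. If a vertex is covered by none of these edges, an item over it can appear in a crowded bin only as one of the at most $(k-r)(\mu-1)$ exceptions. Hence
$$\beta\ge(1-3/h)e^{-t}-\Delta/k-\zeta t,\tag{5}$$
where $\zeta=0$ if $\mu=1$, and $\zeta=1-r/k\le q^{-3}$ if $\mu>1$. Note also that $\Delta/k\le\Delta/r\le1/h$.

*Case 1: $\lambda\ge1/(4q^2)$.* Then $\mu=1$ and $e^\lambda=k/r$. By (5) and the inequality $e^x\ge1+x$,
$$t+t'\ \ge\ t+e^{\lambda-t+\ln(1-3/h)}-\Delta/r\ \ge\ 1+\lambda-5/h.$$
For large $q$ we have $5/h\le\lambda/q$, as required.

*Case 2: $\lambda<1/(4q^2)$ and $t\le1/q$.* Here
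$$t+t'\ \ge\ t+(1+\lambda)(1-t)\ \ge\ 1+(1-1/q)\lambda.$$

*Case 3: $\lambda<1/(4q^2)$ and $t>1/q$.* We have $t\le2$, and the function $t+e^{-t}$ is increasing. By (5), for large $q$,
$$t+t'\ \ge\ t+e^{-t}-\frac4h-\frac2{q^3}\ \ge\ 1+\frac1{3q^2}-\frac3{q^3}\ \ge\ 1+\lambda.\qquad\square$$

**Proof of Theorem 2.** For fixed $d$ and $B$, all parameters and the family $\mathcal Z$ are constants, and every entry has $O(m)$ bits. So the reduction runs in deterministic polynomial time. In the Yes case, Lemma 3.6 gives $\mathrm{OPT}\le m$. In the No case, Lemma 3.8 and (4) give
$$\mathrm{OPT}\ \ge\ \Big(1+(1-1/q)^2\,\frac{\Lambda-1}{b}\Big)m.$$
Since $\Lambda\le q$, the table shows that this factor is at least $1+(\Lambda-4)/B$ for part (a), and at least $1+(\Lambda-4)/(B+1)$ for part (b).

Choose $C$ and $d_0$ so that $\Lambda-4>\ln d-C\ln\ln d>0$ for all $d\ge d_0$. An algorithm with the stated asymptotic ratio then distinguishes the two cases whenever $m$ exceeds a constant. Systems with smaller $m$ have constant size and can be decided directly. By Lemma 3.1 this implies P = NP. Part (b) uses only Construction I, whose numbers are polynomially bounded. □

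### 3.5 Two Dimensions

**Theorem 3** *There is an absolute constant $\gamma_0>0$ such that, unless P = NP, for every fixed integer $B\ge1$, no polynomial time algorithm for $\mathrm{VBP}(2,B)$ has asymptotic ratio $1+\gamma_0/B$.*

We combine the marked and unmarked copies of the classical reduction to 4-Partition [15] with Woeginger's encoding of an equation by two coordinates [25].

**Proof.** Apply Lemma 3.1 with $h=10$ and $k=10\Delta$, so that $k$ and $\Delta$ are absolute constants. Since $0.7/e-0.1>0.15$, every matching in the No case has at most $0.85m$ edges. Let $E$ be the edge set; then $|E|\le\Delta m$. We may assume that no vertex is isolated. Put $b=\max(B,k)+1$, and create the following $b|E|$ items:

- one *edge item* for each edge;
- $\deg(v)$ *tokens* for each vertex $v$, exactly one of which is marked;
- $(b-k-1)|E|$ *blanks*.

A set of $b$ items is *proper* if it consists of an edge item, one token for each vertex of that edge, and blanks, and its tokens are either all marked or all unmarked. Number the vertices of each color. A set $X$ of $b$ items is proper exactly when it satisfies these homogeneous linear equations:

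- the number of edge items, and the number of tokens of each color, equal $|X|/b$;
- for each color, the vertex numbers of the tokens have the same sum as the vertex numbers of that color in the edge items;
- all colors have equally many marked tokens.

Clear denominators, and combine these $O(k)$ equations as digits in a sufficiently large base. We obtain integer weights $g$ on the items, of absolute value at most some $G=m^{O(1)}$, such that a set $X$ of $b$ items is proper if and only if $g(X)=0$. Give each item the vector
$$\Big(\frac1b+\frac{g}{b^2G},\ \ \frac1b-\frac{g}{b^2G}\Big).$$
Its coordinates are nonnegative and at most $1/(b-1)\le1/B$. They add up to $2/b$, so a unit bin holds at most $b$ items. A set of $b$ items fits exactly when it is proper.

In the Yes case, give the marked tokens to the edges of the perfect matching and the unmarked tokens to the other edges. This packs everything into $|E|$ bins.

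In the No case, the proper bins with marked tokens form a matching, so there are at most $0.85m$ of them. There are only $|E|-m$ unmarked tokens of color 1. Hence at most $|E|-0.15m$ bins are proper. A packing into $M$ bins therefore satisfies $b|E|\le(b-1)M+|E|-0.15m$, which gives
$$M\ \ge\ |E|+\frac{0.15\,m}{b-1}\ \ge\ \Big(1+\frac{0.15}{k\Delta B}\Big)|E|.$$
Take $\gamma_0=0.1/(k\Delta)$ and conclude as in Theorem 2. □

Adding zero coordinates shows that $\rho(d,B)$ is nondecreasing in $d$. Using Theorem 2 for large $d$ and Theorem 3 for the remaining $d$, together with Theorem 1, we obtain the following.

**Corollary 1** *If P $\ne$ NP, then $\rho(d,B)=1+\Theta((\ln d)/B)$ for all integers $d\ge2$ and $B\ge1$, with absolute constants. Moreover, for $d\ge d_0$ and every $B$,*
$$\ln d-C\ln\ln d\ \le\ B\,(\rho(d,B)-1)\ \le\ \ln d+1.$$

## 4 Conclusions

Assuming P $\ne$ NP, we have determined the fraction of extra bins that efficient algorithms need in fixed dimension, at every integer width. Our bounds match up to a constant factor for every $d\ge2$, and up to a factor $1+o(1)$ as $d$ grows. We have not determined whether the $\ln\ln d$ term is needed, or whether polynomially bounded numbers allow $B$ to be replaced by $B+1$ in Theorem 1. It would also be interesting to find the limiting behavior of $B(\rho(d,B)-1)$ as $B\to\infty$ for each small $d$.

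## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[2] Y. Azar, I. R. Cohen, A. Fiat, and A. Roytman. Packing small vectors. In *SODA*, 2016.

[3] Y. Azar, I. R. Cohen, S. Kamara, and B. Shepherd. Tight bounds for online vector bin packing. In *STOC*, 2013.

[4] Y. Azar, R. Das, and H. Sun. Multidimensional resource scheduling with small demands. arXiv:2609.39349, 2026.

[5] N. Bansal, A. Caprara, and M. Sviridenko. A new approximation method for set covering problems, with applications to multidimensional bin packing. *SIAM J. Comput.*, 39(4), 2009.

[6] N. Bansal, M. Eliáš, and A. Khan. Improved approximation for vector bin packing. In *SODA*, 2016.

[7] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM J. Comput.*, 33(4), 2004.

[8] H. I. Christensen, A. Khan, S. Pokutta, and P. Tetali. Approximation and online algorithms for multidimensional bin packing: a survey. *Computer Science Review*, 24, 2017.

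[9] V. Cohen-Addad, Karthik C. S., and E. Lee. Johnson coverage hypothesis: inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. In *SODA*, 2022.

[10] M. Deza. Solution d'un problème de Erdős–Lovász. *J. Combin. Theory Ser. B*, 16, 1974.

[11] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13(2), 1998.

[12] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4), 1998.

[13] A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the $m$-dimensional 0-1 knapsack problem: worst-case and probabilistic analyses. *European J. Oper. Res.*, 15(1), 1984.

[14] Z. Füredi and J. Kahn. On the dimensions of ordered sets of bounded degree. *Order*, 3, 1986.

[15] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[16] K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *Ann. Statist.*, 11(1), 1983.

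[17] A. Kulik, M. Mnich, and H. Shachnai. Improved approximations for vector bin packing via iterative randomized rounding. In *FOCS*, 2023. arXiv:2205.12828.

[18] V. S. A. Kumar, S. Arya, and H. Ramesh. Hardness of set cover with intersection 1. In *ICALP*, 2000.

[19] N. Manickam and N. M. Singhi. First distribution invariants and EKR theorems. *J. Combin. Theory Ser. A*, 48, 1988.

[20] A. Ray. There is no APTAS for 2-dimensional vector bin packing: revisited. arXiv:2104.13362, 2021.

[21] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[22] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. In *FOCS*, 2021. arXiv:2101.02854.

[23] J. Spencer. Minimal scrambling sets of simple orders. *Acta Math. Acad. Sci. Hungar.*, 22, 1971.

[24] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *STOC*, 2001.

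[25] G. J. Woeginger. There is no asymptotic PTAS for two-dimensional vector packing. *Inform. Process. Lett.*, 64, 1997.
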